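# Time and spectral domain relative entropy: A short proof based on positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Masiero and Pavon proved that two stationary Gaussian processes have the same relative entropy rate in the time domain and in the spectral domain. We give a short proof in which one computation produces both rates. The only asymptotic ingredient is that Fejér means and local averages converge in $L^1$. Neither Pinsker's formula nor Szegő's theorem is invoked, and the circular symmetry and independence of the spectral increments play no role. The argument covers all coercive spectral densities, so the original hypothesis of piecewise continuity is removed.

## I. Introduction

The relative entropy rate of two stationary Gaussian processes is a classical object of information theory. By a formula going back to Pinsker [2], see also [3], [4], it is a multivariate *Itakura–Saito distance* between their spectra. Ferrante, Masiero and Pavon [1] based a spectral estimator, called RER, on this distance. In support of their choice, they defined a second rate from the increments of the spectral representation and showed that the two rates coincide [1, Theorem 9.1]. A version for random fields was later given in [5].

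The proof in [1] handles the two domains separately. In the time domain, Pinsker's formula is quoted, and with it the asymptotics of block Toeplitz determinants and inverses. In the spectral domain, half of the increments are discarded by means of the variational formula for relative entropy. The others are shown to be independent and circularly symmetric, and their divergences are added up in a Riemann sum.

Here both parts, including the quoted one, are replaced by a single argument. In either domain, the covariance of the data is the image $T(\Phi)$ of the spectrum under a positive linear map. The matrix $T(\Phi^{-1})-T(\Phi)^{-1}$ is positive semidefinite, so one trace computation shows that it is negligible. Determinants need no separate treatment, because the Gaussian divergence can be written in terms of inverses alone.

The tools have a long history. Approximating an inverse Toeplitz matrix by means of the reciprocal spectrum is Whittle's idea [6], studied further in [7], [8]. The positivity just mentioned is a case of Choi's inequality [9]. Szegő-type theorems for general compressions are found in [10], [11]. Closest in spirit is the work of Camper and Mitkovski [12], who obtain such theorems for scalar symbols from an approximate identity and convexity inequalities. Relative entropy, however, involves two matrix symbols whose compressions need not commute. Our contribution is to combine these ideas into one elementary proof of the theorem of [1].

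Section II fixes notation and defines the two rates. Section III puts the two domains in a common form and proves two lemmata, from which the main theorem is derived in Section IV. Section V, which the main proof does not use, shortens the proof of the other principal result of [1], the existence theorem for the dual RER problem.

## II. Background on relative entropy and spectral representation

An integral without limits is taken over the unit circle $\mathbb T$ with respect to $d\vartheta/2\pi$, and $\|\cdot\|$ is the spectral norm. We repeatedly use the fact that $\operatorname{tr}(RX)\le\operatorname{tr}(RY)$ when $R\ge0$ and $X\le Y$.

For Hermitian matrices $P,Q>0$, let

$$
d(P,Q):=\log\det(P^{-1}Q)+\operatorname{tr}[Q^{-1}(P-Q)]. \tag{1}
$$

We write $\mathbb D(u\|v)$ for the relative entropy between the laws of two random vectors. If $u,v$ are real, zero-mean and Gaussian, with covariances $P,Q>0$, then $\mathbb D(u\|v)=\frac12 d(P,Q)$.

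Let $y=\{y_k;\,k\in\mathbb Z\}$ be a zero-mean, stationary, Gaussian, $\mathbb R^m$-valued process with spectral density $\Phi_y$. The density is integrable, since $y$ has finite variance. It is *coercive* if $\Phi_y\ge aI$ a.e. for some $a>0$.

The spectral representation [13] associates with each bounded measurable scalar function $f$ the random vector $\hat y(f):=\int_{-\pi}^{\pi} f\,d\hat y$. The real and imaginary parts of these vectors are jointly Gaussian with zero mean, and

$$
y_k=\hat y(e^{\mathrm jk\vartheta}),\qquad \mathbb E[\hat y(f)\hat y(g)^*]=\int f\bar g\,\Phi_y. \tag{2}
$$

The *increment* over an arc $\mathcal I$ is $\hat y(\mathbf 1_{\mathcal I})$. As $y$ is real, the increments over $\mathcal I$ and $-\mathcal I$ are complex conjugates.

Divide the circle into the arcs $\mathcal I_k=[\pi k/n,\pi(k+1)/n)$, $0\le k<2n$. Let $\hat Y_{2n}$ be the column of the corresponding increments, and let $Y_{[-n,n]}$ be the column of $y_{-n},\dots,y_n$. The same notation applies to a second process $z$.

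**Definition 2.1** ([1]). The *time domain* and *spectral domain relative entropy rates* are the limits, when they exist,

$$
\mathbb D_r(y\|z):=\lim_{n\to\infty}\frac{\mathbb D(Y_{[-n,n]}\|Z_{[-n,n]})}{2n+1},
\qquad
\mathbb D_r(d\hat y\|d\hat z):=\lim_{n\to\infty}\frac{\mathbb D(\hat Y_{2n}\|\hat Z_{2n})}{2n}. \tag{3}
$$

## III. On the covariance matrices in the two domains

Let $\{e_k\}$ be either of the following families of $N$ functions:

1. *Time domain:* $N=2n+1$ and $e_k=e^{\mathrm jk\vartheta}$, for $|k|\le n$.
2. *Spectral domain:* $N=2n$ and $e_k=\sqrt N\,\mathbf 1_{\mathcal I_k}$, for $0\le k<2n$.

Both families are orthonormal and satisfy $\sum_k|e_k|^2=N$. Let $V$ be the block column with blocks $e_kI_m$. For an integrable $m\times m$ function $F$, set

$$
T(F):=\int VFV^*=\Big[\int e_k\bar e_l\,F\Big]_{k,l},
$$

and write $\tau:=\frac1N\operatorname{tr}$. The dependence on $n$ is left implicit. The map $T$ is linear and order preserving, and

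$$
T(I)=I,\qquad \tau[T(F)]=\int\operatorname{tr}F. \tag{4}
$$

In particular, $F\ge aI$ implies $T(F)\ge aI$.

**Lemma 3.1.** *If $K$ is bounded and measurable and $H$ is integrable, then in both domains*

$$
\lim_{n\to\infty}\tau[T(K)T(H)]=\int\operatorname{tr}(KH).
$$

*Proof.* Multiplying out the blocks gives $\tau[T(K)T(H)]=\int\operatorname{tr}(KH_N)$, where

$$
H_N:=\frac1N\sum_{k,l}e_k\bar e_l\int e_l\bar e_k\,H .
$$

In the time domain, $H_N$ is the Fejér mean of $H$. In the spectral domain, it equals on each arc $\mathcal I_k$ the average of $H$ over that arc. Both operations are $L^1$ contractions, and $H_N\to H$ uniformly when $H$ is continuous. By density, $H_N\to H$ in $L^1$ for every integrable $H$. Since $K$ is bounded, the claim follows. ∎

Positivity now lets us replace the first factor by an inverse.

**Lemma 3.2.** *Let $F$ and $H$ be Hermitian and integrable, with $F\ge aI$ for some $a>0$. Then in both domains*

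$$
\lim_{n\to\infty}\tau[T(F)^{-1}T(H)]=\int\operatorname{tr}(F^{-1}H).
$$

*Proof.* Let $R:=T(F^{-1})-T(F)^{-1}$. By Lemma 3.1 with $K=F^{-1}$, it suffices to show that $\tau[R\,T(H)]\to0$.

Put $W:=VF^{-1/2}-T(F)^{-1}VF^{1/2}$. Since $\int VV^*=I$,

$$
\int WW^*=T(F^{-1})-2T(F)^{-1}+T(F)^{-1}=R .
$$

Hence $0\le R\le T(F^{-1})\le a^{-1}I$. Applying Lemma 3.1 to the pair $F^{-1},F$, we get

$$
0\le a\,\tau[R]\le\tau[R\,T(F)]=\tau[T(F^{-1})T(F)]-m\longrightarrow0. \tag{5}
$$

For $c>0$, let $h_c:=\max(\|H\|-c,0)$, so that $\pm H\le(c+h_c)I$. By (4),

$$
\big|\tau[R\,T(H)]\big|\le c\,\tau[R]+\tau[R\,T(h_cI)]\le c\,\tau[R]+\frac ma\int h_c .
$$

Let $n\to\infty$ using (5), and then let $c\to\infty$. ∎

## IV. Time and spectral domain relative entropy rates

We can now prove [1, Theorem 9.1], without its continuity assumption.

**Theorem 4.1.** *Let $y$ and $z$ be zero-mean, stationary, Gaussian, $\mathbb R^m$-valued processes with coercive spectral densities. Then both limits in (3) exist and are finite, and*

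$$
\mathbb D_r(y\|z)=\mathbb D_r(d\hat y\|d\hat z)
=\frac1{4\pi}\int_{-\pi}^{\pi}\Big\{\log\det(\Phi_y^{-1}\Phi_z)+\operatorname{tr}\big[\Phi_z^{-1}(\Phi_y-\Phi_z)\big]\Big\}\,d\vartheta. \tag{6}
$$

*Proof.* We first check that each quotient in (3) equals

$$
\frac1{2N}\,d\big(T(\Phi_y),T(\Phi_z)\big). \tag{7}
$$

By (2), the column of the vectors $\hat y(e_k)$ has covariance $T(\Phi_y)$, and similarly for $z$. In the time domain this column is the real vector $Y_{[-n,n]}$, which gives (7).

In the spectral domain the column is $\sqrt N\,\hat Y_{2n}$, whose blocks $k$ and $2n-1-k$ form a conjugate pair $(w,\bar w)$. Apply to each pair the unitary map

$$
(w,w')\mapsto\Big(\frac{w+w'}{\sqrt2},\ \frac{w-w'}{\mathrm j\sqrt2}\Big).
$$

The result is a real Gaussian vector with covariance $UT(\Phi_y)U^*$, where the unitary matrix $U$ is the same for $y$ and $z$. A common invertible change of coordinates preserves relative entropy, and $d(UPU^*,UQU^*)=d(P,Q)$. This gives (7) again.

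It remains to find the limit of (7). Integrating the derivative of $\log\det$ along the segment from $Q$ to $P$, we can write (1) as

$$
d(P,Q)=\int_0^1\operatorname{tr}\Big[\Big(Q^{-1}-\big(Q+s(P-Q)\big)^{-1}\Big)(P-Q)\Big]ds. \tag{8}
$$

Set $\Delta:=\Phi_y-\Phi_z$ and $F_s:=\Phi_z+s\Delta$. Choose $a>0$ with $\Phi_y,\Phi_z\ge aI$, so that $F_s\ge aI$ for $0\le s\le1$. By (8), the linearity of $T$ and Lemma 3.2,

$$
\begin{aligned}
\frac1N\,d\big(T(\Phi_y),T(\Phi_z)\big)
&=\int_0^1\tau\Big[\big(T(F_0)^{-1}-T(F_s)^{-1}\big)T(\Delta)\Big]ds\\
&\longrightarrow\int_0^1\Big(\int\operatorname{tr}\big[(F_0^{-1}-F_s^{-1})\Delta\big]\Big)ds
=\int d(\Phi_y,\Phi_z).
\end{aligned}
$$

Dominated convergence and Fubini's theorem apply here because $\pm\Delta\le\Phi_y+\Phi_z$, so that

$$
\big|\tau[T(F_s)^{-1}T(\Delta)]\big|\le\frac1a\int\operatorname{tr}(\Phi_y+\Phi_z),
\qquad
\big|\operatorname{tr}(F_s^{-1}\Delta)\big|\le\frac1a\operatorname{tr}(\Phi_y+\Phi_z).
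$$

Thus (7) tends to $\frac12\int d(\Phi_y,\Phi_z)$ in both domains, which is (6). ∎

**Remark 4.1.** Unbounded spectra are allowed. For example, Theorem 4.1 covers the long-memory density $\Phi_y=|\vartheta|^{-1/2}$ with $\Phi_z=1$. This pair satisfies neither of the conditions under which Pinsker's formula is quoted in [1, Theorem 2.2].

**Remark 4.2.** In [1], the equality of the rates is likened to the isometry of the Fourier transform. The proof above explains the analogy. Lemma 3.1 says that $T$ preserves inner products in the limit, and positivity then forces it to preserve relative entropy in the limit as well.

## V. The dual problem

Let $G(\zeta)=(\zeta I-A)^{-1}B$ be the filter of [1], with $A,B$ real, $A$ stable, $B$ of full column rank and $(A,B)$ reachable. Define $\Gamma(\Phi):=\int G\Phi G^*$ on the real span of the continuous spectral densities of $\mathbb R^m$-valued processes.

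We assume *feasibility*: the given matrix $\Sigma>0$ equals $\Gamma(\Phi_0)$ for some coercive $\Phi_0$. By [14], this is equivalent to the form of the condition used in [1], namely that $\Sigma-A\Sigma A^\top=BX+X^\top B^\top$ has a solution $X$.

Given a bounded, coercive prior $\Psi$, put $Q_\Lambda:=\Psi^{-1}+G^*\Lambda G$. The dual problem is to minimize

$$
J(\Lambda):=\operatorname{tr}(\Lambda\Sigma)-\int\log\det(\Psi Q_\Lambda)
\quad\text{over}\quad
\mathcal L:=\{\Lambda\in\operatorname{Range}\Gamma:\ Q_\Lambda>0\text{ a.e.}\}.
$$

The first assertion below is [1, Theorem 5.2]. The second covers rational priors and uses the Lipschitz hypothesis of Georgiou and Lindquist [15]. We follow the outline of those papers. The saving is that one pointwise bound replaces the four preparatory lemmata of [1].

**Theorem 5.1.** *The functional $J$ has a unique minimizer $\Lambda^\circ$ in $\mathcal L$. If $\Psi^{-1}$ is Lipschitz, then $Q_{\Lambda^\circ}>0$ on all of $\mathbb T$ and $\Gamma(Q_{\Lambda^\circ}^{-1})=\Sigma$.*

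*Proof.* Feasibility gives $\operatorname{tr}(\Lambda\Sigma)=\int\operatorname{tr}[\Phi_0(Q_\Lambda-\Psi^{-1})]$. Up to an additive constant, therefore, $J(\Lambda)=\int\varphi(Q_\Lambda)$, where

$$
\varphi(Q):=\operatorname{tr}(\Phi_0Q)-\log\det Q\ \ge\ \tfrac a2\|Q\|-c. \tag{9}
$$

Here $\Phi_0\ge aI$, and the constant $c$ exists because $\frac a2q-\log q$ is bounded below for $q>0$. Set $\varphi(Q)=+\infty$ when $Q$ is not positive definite. Then $\varphi$ is lower semicontinuous, and by Fatou's lemma so is the resulting extension of $J$ to $\operatorname{Range}\Gamma$.

The function $\Lambda\mapsto\int\|G^*\Lambda G\|$ is a norm on this finite-dimensional space. Indeed, $\Lambda=\Gamma(F)$ and $G^*\Lambda G=0$ imply $\operatorname{tr}\Lambda^2=\int\operatorname{tr}(G^*\Lambda GF)=0$. By (9), the sublevel sets of $J$ are thus compact. Since $J(0)=0$, there is a minimizer $\Lambda^\circ$ with finite value, and it lies in $\mathcal L$. It is unique because $-\log\det$ is strictly convex and $\Lambda\mapsto Q_\Lambda$ is affine and injective.

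For $0<t<1$, the function $Q_t:=Q_{t\Lambda^\circ}\ge(1-t)\Psi^{-1}$ is coercive. Convexity and the minimality of $\Lambda^\circ$ give

$$
0\ge t\,\frac{d}{dt}J(t\Lambda^\circ)=\int\operatorname{tr}\big[(\Phi_0-Q_t^{-1})(Q_t-\Psi^{-1})\big].
$$

Hence $\int\operatorname{tr}(Q_t^{-1}\Psi^{-1})\le m+\int\operatorname{tr}(\Phi_0\Psi^{-1})$. Letting $t\to1$ and using Fatou's lemma and the boundedness of $\Psi$, we find that $1/\lambda_{\min}(Q_{\Lambda^\circ})$ is integrable.

If $\Psi^{-1}$ is Lipschitz, so is $\lambda_{\min}(Q_{\Lambda^\circ})$. A Lipschitz function on $\mathbb T$ with integrable reciprocal has no zero, so $Q_{\Lambda^\circ}>0$ everywhere and $\Lambda^\circ$ is interior to $\mathcal L$. The gradient of $J$ at $\Lambda^\circ$, which is $\Sigma-\Gamma(Q_{\Lambda^\circ}^{-1})\in\operatorname{Range}\Gamma$, therefore vanishes. ∎

## VI. Conclusion

Time samples and spectral increments arise by testing the same random measure against two orthonormal families. Both families satisfy an asymptotic Parseval identity, and positivity turns that identity into a formula for the relative entropy rate. This yields the theorem of Ferrante, Masiero and Pavon, together with Pinsker's formula, for all coercive spectral densities.

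## References

[1] A. Ferrante, C. Masiero and M. Pavon, "Time and spectral domain relative entropy: A new approach to multivariate spectral estimation," *IEEE Trans. Automat. Control*, vol. 57, 2012. Numbering follows arXiv:1103.5602.

[2] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[3] S. Ihara, *Information Theory for Continuous Systems*. World Scientific, 1993.

[4] A. A. Stoorvogel and J. H. van Schuppen, "System identification with information theoretic criteria," in *Identification, Adaptation, Learning*. Springer, 1996.

[5] V. Ciccone and A. Ferrante, "Space and spectral domain relative entropy for homogeneous random fields," *Automatica*, 2020.

[6] P. Whittle, "The analysis of multiple stationary time series," *J. Roy. Statist. Soc. B*, vol. 15, 1953.

[7] P. Shaman, "An approximate inverse for the covariance matrix of moving average and autoregressive processes," *Ann. Statist.*, vol. 3, pp. 532–538, 1975.

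[8] J. Coursol and D. Dacunha-Castelle, "Remarks on the approximation of the likelihood function of a stationary Gaussian process," *Theory Probab. Appl.*, vol. 27, 1982.

[9] M.-D. Choi, "A Schwarz inequality for positive linear maps on C\*-algebras," *Illinois J. Math.*, vol. 18, 1974.

[10] E. Bédos, "On Følner nets, Szegő's theorem and other eigenvalue distribution theorems," *Expo. Math.*, vol. 15, 1997.

[11] A. Böttcher and P. Otte, "The first Szegő limit theorem for non-selfadjoint operators in the Følner algebra," *Math. Scand.*, vol. 97, pp. 115–126, 2005.

[12] T. Camper and M. Mitkovski, "A semi-classical Szegő-type limit theorem for Toeplitz operators," arXiv:2411.19298.

[13] Yu. A. Rozanov, *Stationary Random Processes*. Holden-Day, 1967.

[14] T. T. Georgiou, "The structure of state covariances and its relation to the power spectrum of the input," *IEEE Trans. Automat. Control*, vol. 47, 2002.

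[15] T. T. Georgiou and A. Lindquist, "Likelihood analysis of power spectra and generalized moment problems," arXiv:1605.03652.
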